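# ON THE MINIMUM COMPLEXITY OF ε-SOLUTIONS IN EXTENDED GAMES WITH MEASUREMENT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The question of how complex a nearly optimal strategy has to be is studied for two-person, zero-sum games of $N$ stages. At each stage the players move simultaneously in fixed finite sets, and each receives a private measurement of the other's move. The payoff is an arbitrary function of the two move histories, with values in $[0,1]$.

Three measures of complexity are considered:

(i) the number of pure strategies in a mixed strategy;

(ii) the number of situations in the table of a behavior strategy, when the player may choose what to forget; and

(iii) the number of bits needed to store a strategy in any code.

For every fixed tolerance $0<\epsilon<1/2$, the worst-case exponential growth rate of each measure is determined exactly. It is assumed that the law of a measurement depends only on the move measured. It is also assumed that the player's own measurement is neither perfect nor useless, and has no two values with proportional likelihoods.

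For symmetric measurements the three rates are

$$E_1=\frac{\alpha D}{\alpha+h},\qquad E_2=E_1+C+h,\qquad E_3=\min\{E_2,\ \alpha+C\}.$$

Here $\alpha$ is the logarithm of the player's number of moves, $h$ and $C$ are the noise entropy and capacity of his measurement, and $D$ is the capacity of his opponent's measurement. Upper bounds for the first two measures are also obtained when the measurement laws depend on both moves.

# CHAPTER 1
# INTRODUCTION

## 1.1 General Problem

In reference 1, Utgoff and Kashyap ask for the simplest strategy with which a decision maker (the protagonist) can come within $\epsilon$ of his max-min return against a second party (the antagonist). They compare the storage required by the various strategy types. In one medical game, their heuristic search finds an acceptable strategy with less than a tenth of the full number of situations.

It is natural to ask whether such savings can be guaranteed, and how large they can be. We will answer this question for games modeled on the pursuit and evasion games of reference 1, Chapter 7. In these games the players measure each other through noise, and the payoff may depend in any way on their entire histories.

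## 1.2 Known Bounds on Strategy Complexity

In reference 3, Koller and Megiddo show that a mixed strategy needs no more pure strategies than the size of the game tree. Althöfer [4] and Lipton and Young [5] show that an $\epsilon$-solution needs only $O(\epsilon^{-2}\log n)$ of them when the opponent has $n$ pure strategies. In our games this gives $O(\epsilon^{-2}|Z|^N)$, where $Z$ is the antagonist's set of measurement values. Neither bound takes account of the noise.

The use of private noise in place of randomization is a classical idea; see Aumann et al. [6]. Exact entropy formulas for repeated games are given by Neyman and Okada [7], Gossner and Vieille [8], Gossner and Tomala [9], and Valizadeh and Gohari [10]. These four papers are the closest to ours. In each of them the return is the average of a fixed stage payoff, and randomness can be spent as it arrives.

## 1.3 The Role of Measurement Noise

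With a general payoff, noise cannot always be spent as it arrives. A game may later require the protagonist to disclose his measurements, and the antagonist may then discover that earlier moves were computed from them.

The protagonist holds a secret, consisting of the noise in his measurements and the part of his own moves that the antagonist has missed. We will see that he may stop randomizing as soon as this secret exceeds the information that the antagonist can still receive. In the worst case he may not stop earlier.

## 1.4 Organization of the Argument

(1) We will define the games and the three measures (Chapter 2), and state the main theorem (Chapter 3).

(2) We will convert any solution into a nearly optimal strategy which stops randomizing, and deduce three upper bounds (Chapter 4).

(3) We will construct games which meet these bounds (Chapter 5).

(4) We will evaluate the formulas for two-state pursuit and evasion (Chapter 6).

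The longer proofs are collected in Appendix B.

## 1.5 Contributions

The new results are:

(i) the exact worst-case exponents of the three measures, for $0<\epsilon<1/2$ and under the assumptions of section 2.2;

(ii) as a consequence, a guarantee that if the protagonist's measurement is noisy at every move, an exponentially small fraction of the complete table suffices, whatever the payoff; and

(iii) upper bounds for mixed strategies and tables which also allow movement restrictions and measurement laws depending on both moves.

# CHAPTER 2
# DESCRIPTION OF THE GAMES AND THE MEASURES OF COMPLEXITY

## 2.1 Notation and Conventions

Logarithms are to base 2, and $H$ denotes entropy. The *type* of a string is its empirical distribution; the empty string is given an arbitrary type. We write $a^t=(a_1,\dots,a_t)$.

The symbols $o$ and $O$ refer to $N\to\infty$ and are uniform over payoffs and strategies. Estimates are asserted for large $N$. We put $\Lambda=2^{N^{3/4}}$, a factor which is subexponential but exceeds every power of $N$.

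## 2.2 The Games

Fix finite sets $A,B,Y,Z$ with $|A|\ge2$, and stochastic matrices $W(y|b)$ and $V(z|a)$ without zero columns.

**Definition 1:** An *$N$-stage game* is given by a payoff $u:A^N\times B^N\to[0,1]$ and is played as follows.

(i) At stage $t$ the protagonist chooses $a_t\in A$ and the antagonist simultaneously chooses $b_t\in B$.

(ii) The protagonist then privately receives $y_t$, drawn from $W(\cdot|b_t)$. The antagonist privately receives $z_t$, drawn independently from $V(\cdot|a_t)$.

(iii) After stage $N$ the antagonist pays the protagonist $u(a^N,b^N)$.

For a behavior strategy of the protagonist, the *weight* $r(a^t,y^t)$ of a history is the product of the probabilities assigned to its moves. The antagonist's weights are written $\tau(b,z)$. Extending $W$ and $V$ to strings as products, a play has probability

$$r(a,y)\,\tau(b,z)\,W(y|b)\,V(z|a),\qquad\text{where}\quad \sum_a r(a,y)=\sum_b\tau(b,z)=1. \tag{2.1}$$

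**Theorem (Kuhn [2]):** For a player with perfect recall, any mixture of strategies is equivalent to a behavior strategy, whose weights are the mixture of their weights. Every behavior strategy arises in this way from pure strategies.

**Definition 2:** The *quality* of a strategy is its least expected payoff against an antagonist with perfect recall. The largest quality is the value $v$. An *$\epsilon$-solution* is a strategy of quality at least $v-\epsilon$.

The following assumptions are needed only for the lower bounds. None is made on $V$.

**Assumption 1:** No two columns of $W$ are proportional.

**Assumption 2:** The rows of $W$ are not all equal, and there are two distinct moves $\mathsf b_0,\mathsf b_1$ which can produce the same measurement.

## 2.3 The Three Measures

**Definition 3:** $m_N(\epsilon)$ is the least $m$ such that every $N$-stage game has an $\epsilon$-solution which mixes at most $m$ pure strategies.

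**Definition 4:** A *table* consists of a set of situations for each stage, an initial situation, a distribution on $A$ for each situation, and a rule giving the next situation from the present one and $(a_t,y_t)$. We denote by $s_N(\epsilon)$ the least $s$ such that every $N$-stage game has an $\epsilon$-solution given by a table of at most $s$ situations.

A table is thus a behavior strategy on an information collection scheme in which forgotten information is lost. The schemes searched in reference 1 are of this kind.

**Definition 5:** $\ell_N(\epsilon)$ is the least $\ell$ such that some list of $2^\ell$ strategies, chosen without knowledge of the payoff, contains an $\epsilon$-solution of every $N$-stage game.

This last measure counts the bits of the stored rule when the interpreting program is fixed. The program's time and working space are not counted.

## 2.4 Information Quantities

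For distributions $p$ on $B$ and $q$ on $A$, let $pW$ and $qV$ be the resulting laws of the measurements. Put $\alpha=\log|A|$ and

$$h(p)=\sum_b p(b)H(W(\cdot|b)),\qquad C=\max_p\,[H(pW)-h(p)],$$

$$J(q)=H(qV)-\sum_a q(a)H(V(\cdot|a)),\qquad D=\max_q J(q),\qquad e(q)=H(q)-J(q).$$

Thus $h(p)$ is the noise in the protagonist's measurement, and $e(q)\ge0$ is the part of his move which the antagonist misses.

## 2.5 Two Standard Estimates

The following two properties are verified in Appendix A.

**Property 1:** Let $X$ be a sum of independent variables with values in $[0,c]$. For $0<\eta\le1$ and $x>0$,

$$\Pr\big(|X-EX|>\eta\,EX+x\big)\le2\exp(-\eta x/3c).$$

**Definition 6:** A pair $(b,y)$ is *regular* if $W(y|b)>0$ and, on every interval of stages, the count of each letter pair $(b',y')$ is within $N^{2/3}$ of $W(y'|b')$ times the count of $b'$. Regularity of $(a,z)$ is defined in the same way. A play is regular if both pairs are.

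A distribution $p$ is *compatible* with $y\in Y^n$ if each letter count of $y$ is within $|B|N^{2/3}$ of the corresponding entry of $n\,pW$. If compatible distributions exist, $p[y]$ denotes one with the least $h(p)$, selected as a function of the letter counts.

**Property 2:**

(i) Under any strategies, the play is regular with probability $1-o(1)$.

(ii) Let $(b,y)$ be the restriction of a regular pair to an interval of length $n$. Then $p[y]$ exists and $W(y|b)\le\Lambda2^{-nh(p[y])}$. At most $\Lambda2^{nH(p[y]W)}$ strings have the type of $y$.

(iii) There are distributions $P_A$ on $A^N$ and $P_Z$ on $Z^N$ such that, for every $t$, with $q$ the type of $a^t$,

$$P_A(a)\ge\Lambda^{-1}2^{-tH(q)-(N-t)\alpha},$$

and, if $(a,z)$ is regular,

$$V(z|a)\le\Lambda P_Z(z)\,2^{tJ(q)+(N-t)D}.$$

# CHAPTER 3
# FORMAL STATEMENT OF THE RESULT

## 3.1 The Three Exponents

Let $\mathcal F$ be the compact set of *points* $(\theta,q,p,p')$ satisfying

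$$\theta\,[e(q)+h(p)]\le(1-\theta)D, \tag{3.1}$$

where $0\le\theta\le1$, $q$ is a distribution on $A$, and $p,p'$ are distributions on $B$.

One may think of the protagonist as randomizing with $q$ during a fraction $\theta$ of the game. The antagonist uses $p$ during that time and $p'$ afterwards. Inequality (3.1) says that the secret could still be disclosed in the time remaining.

For each point put

$$\bar H=\theta H(pW)+(1-\theta)H(p'W),\qquad \bar h=\theta h(p)+(1-\theta)h(p'),$$

$$\Phi_1=\theta H(q),\qquad \Phi_2=\Phi_1+\bar H,\qquad \Phi_3=\Phi_2+\min\{0,\ (1-\theta)\alpha-\bar h\}.$$

Let $E_i$ be the maximum of $\Phi_i$ on $\mathcal F$.

**Theorem 1:** Under Assumptions 1 and 2, for every $0<\epsilon<1/2$,

$$\lim_{N\to\infty}\frac{\log m_N(\epsilon)}N=E_1,\qquad \lim_{N\to\infty}\frac{\log s_N(\epsilon)}N=E_2,\qquad \lim_{N\to\infty}\frac{\log \ell_N(\epsilon)}N=E_3.$$

The upper bounds hold for every $\epsilon>0$ and without the two assumptions.

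## 3.2 Two Consequences

The complete table has on the order of $(|A||Y|)^N$ situations.

**Corollary 1:** If every row of $W$ has positive entropy, or if $e(q)>0$ for uniform $q$, then $E_2<\log(|A||Y|)$.

*Proof:* Equality would require a point with $\theta=1$ and $q$ uniform. Then (3.1) would give $e(q)=h(p)=0$. ∎

**Corollary 2 (symmetric measurements):** Suppose that all rows of $W$ have entropy $h$, that $pW$ is uniform for uniform $p$, and that the uniform $q$ maximizes $J$. Then $C+h=\log|Y|$ and

$$E_1=\frac{\alpha D}{\alpha+h},\qquad E_2=E_1+C+h,\qquad E_3=\min\{E_2,\ \alpha+C\}.$$

*Proof:* By (3.1), $\theta(H(q)+h)\le D$. Since $H(q)\le\alpha$, this gives $\Phi_1\le\alpha D/(\alpha+h)$. Also $\bar H\le\log|Y|$ and $\Phi_3\le\alpha+C$. All three bounds are attained by uniform $q,p,p'$ with $\theta=D/(\alpha+h)$. ∎

# CHAPTER 4
# CONSTRUCTION OF SIMPLE ε-SOLUTIONS

## 4.0 Introduction

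This chapter proves the upper bounds of Theorem 1. We will:

(i) state a rule for ceasing to randomize;

(ii) show that the rule costs little in quality; and

(iii) put the resulting strategy into each of the three forms.

The sampling of pure strategies follows references 4 and 5. Our use of Property 1 is of the kind known in information theory as soft covering [11, 12, 13].

## 4.1 The Switching Rule

For a history $(a^n,y^n)$, let $q_n$ be the type of $a^n$, and consider the inequality

$$n\,[e(q_n)+h(p[y^n])]\le(N-n)D. \tag{4.1}$$

It holds for $n=0$, and is regarded as false if $p[y^n]$ does not exist. A history at which it fails for the first time is a *switching history*.

Let $(a,y)$ be a complete history belonging to some regular play. Let $t$ be the last stage before the first failure, or $t=N$ if there is none. The *point* of the history is

$$\big(t/N,\ q_t,\ p[y^t],\ p[y_{t+1}\dots y_N]\big),$$

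which lies in $\mathcal F$ by (4.1). Its *class* consists of $t$ and the types of $a^t$, $y^t$ and $y_{t+1}\dots y_N$. There are polynomially many classes, and the class determines the point.

The strategy of the next theorem follows a solution up to a switching history. There it selects one of a few pure continuations, and it does not randomize again.

**Theorem 2:** For every game there are a behavior strategy $\sigma'$, with weights $r'$, and a set $R$ of complete histories belonging to regular plays, such that:

(i) against every antagonist, the regular plays with history in $R$ contribute at least $v-o(1)$ to the expected payoff of $\sigma'$; and

(ii) every history in $R$ has $r'\ge\Lambda^{-4}2^{-N\Phi_1}$, with $\Phi_1$ evaluated at its point.

The proof is given in Appendix B.

By Property 2(ii), a class involves at most $\Lambda^22^{N\bar H}$ strings $y$. Since $\sum_a r'(a,y)=1$, it follows that

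$$\text{a class contains at most }\Lambda^62^{N\Phi_2}\text{ histories of }R. \tag{4.2}$$

## 4.2 The Mixed Form

Draw $m=\lceil\Lambda^52^{NE_1}\rceil$ independent pure strategies from $\sigma'$, and let $\hat r$ be the weights of their uniform mixture. Apply Property 1 with $c=1/m$, $\eta=1/N$ and $x=r'(a,y)/N$.

For each history in $R$, the inequality $\hat r\ge(1-2/N)r'$ fails with probability at most $2\exp(-\Lambda/3N^2)$. Some draw therefore satisfies it throughout $R$. Since $u\ge0$, the mixture has quality $v-o(1)$. Hence $m_N(\epsilon)\le2^{NE_1+o(N)}$.

## 4.3 The Table Form

Take as situations the initial segments of the histories in $R$, and play $\sigma'$ in them. Add one situation per stage in which everything has been forgotten. The protagonist passes to these permanently when his history ceases to be an initial segment.

The weights on $R$ are unchanged, so the quality is $v-o(1)$. By (4.2), $s_N(\epsilon)\le2^{NE_2+o(N)}$.

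## 4.4 The Coded Form

Give each class the unit

$$\Delta=\Lambda^{-4}\,2^{N[\bar h-\Phi_1-(1-\theta)\alpha]}.$$

Independently for each history in $R$, round $r'$ to one of the two adjacent integer multiples of its unit, preserving the mean. Call the result $r''$, and put $r''=0$ outside $R$.

The weights in a class sum to at most $\Lambda^22^{N\bar H}$. The expected number of nonzero entries in the class is therefore at most $\Lambda^22^{N\bar H}/\Delta$. Together with (4.2), this bounds it by $\Lambda^62^{N\Phi_3}$.

Each entry, consisting of a history and an integer, takes $O(N)$ bits. By Markov's inequality, with probability at least $1/2$ the array $r''$ can be recorded in $2^{NE_3+o(N)}$ bits.

Define

$$G(a,b)=\sum_y r'(a,y)W(y|b),$$

where the sum is over those $y$ with $(a,y)\in R$ and $(b,y)$ regular. Define $G''$ from $r''$ in the same way, and note that $G''$ is determined by the record.

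By Property 2, the random part of each term of $G''(a,b)$ is at most $\Delta\Lambda^22^{-N\bar h}\le P_A(a)/\Lambda$. Property 1 and a union bound show that, with probability $1-o(1)$,

$$|G''(a,b)-G(a,b)|\le\frac{G(a,b)+P_A(a)}N\qquad\text{for all }a,b. \tag{4.3}$$

Fix a short record satisfying (4.3). The interpreting program selects, by a fixed rule, a behavior strategy whose weights $r^*$ satisfy

$$\sum_{y\in Y^N} r^*(a,y)W(y|b)\ \ge\ (1-1/N)\,G''(a,b)-P_A(a)/N\qquad\text{for all }a,b. \tag{4.4}$$

These inequalities do not mention the payoff, and by (4.3) they are satisfied by $\sigma'$.

The right side of (4.4) is at least $(1-2/N)G(a,b)-2P_A(a)/N$. Multiply by $u(a,b)\sum_z\tau(b,z)V(z|a)$ and sum over $a,b$. By (2.1) and Theorem 2(i), the selected strategy has quality $v-o(1)$. Hence $\ell_N(\epsilon)\le2^{NE_3+o(N)}$.

## 4.5 Measurement Laws Depending on Both Moves

In reference 1, the measurement laws may depend on both players' states, and movement may be restricted. The argument gives the following bound in that setting.

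**Theorem 3:** In Definition 1, let the measurement laws be $W(y|a,b)$ and $V(z|a,b)$, and let each player's available moves depend on his own earlier moves. Let $h$ be the least entropy of a row of $W$. Let $D$ be the largest, over $b$, of the capacities of the channels $V(\cdot|\cdot,b)$.

Then, for fixed $\epsilon>0$, every game has an $\epsilon$-solution which mixes

$$m\le2^{N\alpha D/(\alpha+h)+o(N)}$$

pure strategies. The equivalent behavior strategy has at most $Nm|Y|^N$ realizable situations.

The proof is given in Appendix B.

# CHAPTER 5
# GAMES WHICH HAVE NO SIMPLER ε-SOLUTIONS

## 5.0 Introduction

We now impose Assumptions 1 and 2 and construct games with payoffs 0 and 1 and value $1-o(1)$. After a first period of play, the antagonist announces one of two continuations:

(i) an *audit*, which the protagonist passes only if his first moves were freshly randomized; or

(ii) an *examination*, which a simple strategy fails if they were.

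## 5.1 Choice of Parameters

By continuity, it suffices to prove the lower bound $\Phi_i$ at points where $q,p,p'$ have full support and either $\theta=0$ or

$$\theta\,[e(q)+h(p)]<(1-\theta)J(q^*) \tag{5.1}$$

for some $q^*$ of full support.

Indeed, if $D>0$, a positive $\theta$ can be reduced slightly and the distributions then perturbed. If $D=0$, (3.1) forces $\theta H(q)=0$. By concavity of $H(pW)$, nothing is then lost by taking $\theta=0$ and replacing $p'$ with $\theta p+(1-\theta)p'$.

Fix such a point and a small $\delta>0$. Put

$$\beta=H(3\delta,1-3\delta)+3\delta\log(|A||Y|).$$

Over an alphabet of at most $|A||Y|$ letters, at most $2^{\beta n}$ strings of length $n$ lie within $3\delta n$ places of a given one. Two strings of length $n$ are *near* if they differ in at most $\delta n$ places.

We write $\delta'$ for any quantity which is independent of $N$ and tends to zero with $\delta$.

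## 5.2 Messages and Reports

### 5.2.1 Open Messages

**Theorem (Shannon; see [14]):** For $0<C'<C$ there are codes of $\lceil2^{nC'}\rceil$ words in $B^n$ which can be decoded from the output of $W$ with maximal error probability tending to zero.

By Assumption 2, $C>0$. The antagonist can therefore send messages by playing code words.

### 5.2.2 Sealed Messages

The antagonist can also give the payoff rule a bit which the protagonist cannot read. We use Wyner's parity device [15]. The bit is the parity of the number of moves $\mathsf b_1$ in a group of $n=\lceil N^{0.1}\rceil$ stages.

Let $W_0,W_1$ be the rows of $\mathsf b_0,\mathsf b_1$. If the antagonist plays a uniform string of these two moves with the desired parity, the measurements have the law

$$\Big(\frac{W_0+W_1}2\Big)^{\otimes n}\pm\Big(\frac{W_0-W_1}2\Big)^{\otimes n}. \tag{5.2}$$

By Assumption 2, the second term has $\ell_1$ norm $\rho^n$ with $\rho<1$. Thus $\lceil N^{0.6}\rceil$ bits can be sealed in $O(N^{0.7})$ stages, and the law of the measurements is within $o(1)$ of one which does not depend on the bits.

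### 5.2.3 Reports

The payoff does not depend on the measurements, but it can still test whether they are reported truthfully. We use Brier's score [16]. If a move is drawn from $p$ or $p'$, let $\pi_y$ be its posterior law given the measurement $y$, and put $L(b,y)=\|1_b-\pi_y\|_2^2$.

**Lemma 1:** Let $b_1,\dots,b_n$ be independent, each with law $p$ or $p'$. Let $y$ be their measurements and $L_i$ the corresponding scores. There is a constant $c>0$ such that, whenever $\hat y$ is not near $y$,

$$\Pr\Big(\sum_i[L_i(b_i,\hat y_i)-L_i(b_i,y_i)]\le cn\ \Big|\ y\Big)\le \exp(-cn).$$

A *$p$-block* is an interval of $n$ stages, with $n$ proportional to $N$, in which the antagonist is required to keep his letter counts within $N^{2/3}$ of $np$. A pair $(b,y)$ on the block is *typical* if $W(y|b)>0$ and each pair count is within $2N^{2/3}$ of $np(b')W(y'|b')$.

On a regular play meeting the requirement, the true pair is typical. Every typical pair has $W(y|b)=2^{-nh(p)+o(N)}$. Hence at most $2^{nh(p)+o(N)}$ strings are typical with a given $b$. The same definitions apply to $p'$.

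The next lemma shows that a report can be compressed by random binning, in the manner of Slepian and Wolf [17], and still be impossible to falsify.

**Lemma 2:** For each $y\in Y^n$ draw a word $\varphi(y)$ of length $O(N)$, independently, from a law giving no word a probability above $2^{-n(h(p)+\delta)}$. There is a constant $c>0$ such that, except with probability $\exp(-2^{cN})$, the map $\varphi$ has the following property.

Let the moves on a $p$-block be independent with law $p$. For every measurement string $y$ and every word $w$, the following event has conditional probability at most $2^{-cN}$ given $y$: the pair $(b,y)$ is typical, and some $\hat y$ not near $y$ has $\varphi(\hat y)=w$ with $(b,\hat y)$ typical.

Both lemmas are proved in Appendix B.

## 5.3 The First Period and the Audit

### 5.3.1 Rules

Suppose $\theta>0$. Put

$$T=\lfloor\theta N\rfloor,\qquad K=e(q)+h(p),\qquad M=\Big\lfloor\frac{T\max\{K-\delta,0\}}{J(q^*)}\Big\rfloor,\qquad M'=\lceil3\delta T/\alpha\rceil.$$

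For each $(a,y)\in A^T\times Y^T$, independently draw two words:

(i) $F(a,y)\in A^M$, with independent letters of law $q^*$, conditioned on having letter counts within $N^{2/3}$ of $Mq^*$; and

(ii) $F'(a,y)$, uniform in $A^{M'}$.

Since $MH(q^*)\ge T(h(p)-\delta)-O(1)$, no value of the pair has probability above $2^{-T(h(p)+\delta)}$. With probability $1-o(1)$, therefore, all the maps $y\mapsto(F,F')(a,y)$ have the property of Lemma 2.

The game consists of the following parts.

(i) *Opening.* The antagonist seals a list of at most $2\sqrt N$ distinct *tested stages*, each with a letter $\zeta\in Z$. The tested stages are those of the first period and the first $M$ of the audit. A malformed list is read as empty.

(ii) *First period.* This is a $p$-block of length $T$. Its moves and measurements are denoted by $a^T,b^T,y^T,z^T$.

(iii) *Announcement.* In $\lceil\sqrt N\rceil$ stages the antagonist plays one of two code words, meaning "audit" or "examination."

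(iv) *Audit.* If an audit is announced, it lasts $M+M'$ stages. By (5.1) there is room for it when $\delta$ is small. Later stages are ignored.

Here and in the examinations, the protagonist wins outright if the antagonist breaks a count requirement or fails to play a code word where one is required.

The antagonist *bets* at a listed stage by playing $\mathsf b_1$ there. A bet at stage $t$ with letter $\zeta$ gains

$$V(\zeta|a_t)-(q^{(t)}V)(\zeta),$$

where $q^{(t)}=q$ in the first period and $q^{(t)}=q^*$ in the audit. Let $S$ be the total gain. The protagonist wins an audit if and only if:

(a) $S\le N^{1/3}$;

(b) the letter counts of $a^T$ are within $N^{2/3}$ of $Tq$; and

(c) his audit moves spell $(F,F')(a^T,\hat y)$ for some $\hat y$ typical with $b^T$.

These conditions depend only on the moves.

The *honest* protagonist plays independent moves of law $q$ in the first period, and spells $(F,F')(a^T,y^T)$ in an audit. He plays a fixed move whenever nothing is asked of him.

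**Lemma 3:** The maps $F,F'$ can be chosen with the property of Lemma 2 and so that, against every antagonist, the honest protagonist has probability $o(1)$ of losing an audit.

We fix such maps. The proof is given in Appendix B.

### 5.3.2 What the Audit Detects

Let $\sigma$ be any strategy of the protagonist. The antagonists considered below seal their lists as in section 5.2.2 and retain nothing else from the opening.

By (5.2), probabilities change by only $o(1)$ if the opening measurements are replaced by ones independent of the list. We make this replacement. The opening is then a private randomization, so by Kuhn's theorem $\sigma$ defines a behavior strategy for the later stages. Let $r(a^T,y^T)$ be its weights in the first period.

The *blind antagonist* plays independent moves of law $p$ in the first period and in the audit.

The *betting antagonist* lists each tested stage independently with probability $N^{-1/2}$, with a uniform letter. His list is too long with probability $o(1)$, and in the analysis we let him keep it. He differs from the blind antagonist only at listed stages.

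At each tested stage $t$ he computes from $\sigma$ the conditional law $\nu_t$ of $z_t$, given his moves since the opening and his measurements at earlier tested stages. If $t$ is listed with letter $\zeta$, he plays $\mathsf b_1$ when $\nu_t(\zeta)>(q^{(t)}V)(\zeta)$, and $\mathsf b_0$ otherwise.

Each antagonist has one version for each announcement. In an examination the two antagonists behave alike and ignore their measurements. Write $P_0$ for probabilities against the blind antagonist and $P$ for those against the betting antagonist. Since $p$ has full support, every event $\mathcal G$ concerning the play after the opening satisfies

$$P(\mathcal G\text{ and the list is not too long})\le2^{O(\sqrt N)}P_0(\mathcal G). \tag{5.3}$$

Let $\mathcal E$ be the event

$$r(a^T,y^T)\le2^{-N(\Phi_1-\beta-3\delta)}.$$

Its probability does not depend on which announcement follows.

**Lemma 4:** If the betting antagonist announces an audit, then $\sigma$ wins with probability at most $P(\mathcal E)+o(1)$.

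The proof is given in Appendix B.

When $\theta=0$, the game consists of the examination alone. In that case $r=1$, the event $\mathcal E$ is certain, and $P=P_0$.

## 5.4 The Number of Pure Strategies

There is nothing to prove if $\theta=0$. Otherwise, let the announcement of an examination be an immediate win for the protagonist. By Lemma 3 the value is $1-o(1)$.

Suppose $\sigma$ mixes $m$ pure strategies. Once the opening measurements are absorbed, it mixes at most $m2^{o(N)}$ pure strategies for the later stages. The weight $r(a^T,y^T)$ is at least the probability of the pure strategy in use. Therefore

$$P(\mathcal E)\le m\,2^{-N(\Phi_1-\beta-3\delta)+o(N)}.$$

By Lemma 4, an $\epsilon$-solution must have $m\ge2^{N(\Phi_1-\delta')}$.

For the other two measures we will use the following criterion. Fix $0<\eta<1-2\epsilon$, and suppose that in an examination

$$P(\mathcal E\text{ and }\sigma\text{ wins})\le\eta+o(1). \tag{5.4}$$

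Then $\sigma$ wins an examination with probability at most $1-P(\mathcal E)+\eta+o(1)$. Averaging with Lemma 4 bounds its quality by $(1+\eta)/2+o(1)$. When $\theta=0$, the same bound follows from (5.4) directly. If the value is $1-o(1)$, such a strategy is not an $\epsilon$-solution.

## 5.5 The Number of Situations

### 5.5.1 The Examination

We use the device of asking for randomly located data, familiar from one-way communication complexity [18].

The examination begins with a second period, which ends $\lceil N^{0.8}\rceil$ stages before the end of the game. The *data string* $\omega$ has entry $(a_t,y_t)$ for each stage of the first period and entry $y_t$ for each stage of the second. Its length is $n=N-o(N)$.

The antagonist next sends a code word naming a set $U$ of $k=\lceil N^{3/4}\rceil$ of these stages. This takes $O(k\log N)$ stages. The protagonist then spells out claimed entries of $\omega$ on $U$.

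He wins if his claimed moves are correct and his claimed measurements $\hat y_t$ satisfy

$$\sum_{t\in U}\Big[L_t(b_t,\hat y_t)-\sum_yW(y|b_t)L_t(b_t,y)\Big]\le k^{2/3}. \tag{5.5}$$

Here $L_t$ is the score for $p$ in the first period and for $p'$ in the second.

The honest protagonist answers truthfully. Apart from decoding errors, his earlier moves do not depend on his measurements. Given $b$ and $U$, the terms of (5.5) are then independent with mean zero. With Lemma 3, this shows that the value is $1-o(1)$.

### 5.5.2 The Lower Bound

Let $\sigma$ be a table of $s$ situations. Our antagonists play independent moves of law $p'$ in the second period, choose $U$ uniformly, and play a fixed move during the answer.

*Winning answers are near the truth.* Under $P_0$, the moves $b_t$ of the two periods are independent of $U$ and of the answer, given their measurements. By Hoeffding's inequality, the sum in (5.5) for the true measurements is at least $-ck/2$, except with probability exponentially small in $k$. Lemma 1 then shows that winning with an answer not near $\omega|_U$ has $P_0$-probability exponentially small in $k$. By (5.3) it has $P$-probability $o(1)$.

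*A situation serves few data strings.* For a situation $x$ at the end of the second period, let $\psi(x,\omega)$ be the probability that the table, started at $x$, gives an answer near $\omega|_U$.

Suppose that $\lceil2/\eta\rceil$ data strings differ pairwise in more than $3\delta n$ places. With probability $1-o(1)$, their restrictions to $U$ differ pairwise in more than $2\delta k$ places, and then no answer is near two of them. Their values of $\psi(x,\cdot)$ thus sum to at most $1+o(1)$, and cannot all be at least $\eta$.

By taking a maximal separated family, we see that at most $\lceil2/\eta\rceil2^{\beta N}$ strings have $\psi(x,\omega)\ge\eta$.

*Each data string is improbable.* Under $P_0$, the probability of $\omega$ is $r(a^T,y^T)$ times the product of the probabilities $(pW)(y_t)$ or $(p'W)(y_t)$ of its measurements. This product is at most $2^{-N(\bar H-\delta)}$, except on a set of exponentially small $P_0$-probability. Outside that set, every string in $\mathcal E$ has $P_0$-probability at most $2^{-N(\Phi_2-\delta')}$.

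Under $P$, the conditional probability of a near answer given $x$ and $\omega$ is $\psi(x,\omega)$. Combining the three steps with (5.3),

$$P(\mathcal E\text{ and }\sigma\text{ wins})\le o(1)+\eta+s\,2^{-N(\Phi_2-\delta')}.$$

By criterion (5.4), $s_N(\epsilon)\ge2^{N(\Phi_2-\delta')}$.

## 5.6 The Number of Bits

### 5.6.1 The Examination

Here the protagonist must produce one entry of a large random array, at an address generated jointly by the players and nature. The idea of indexing a large array by shared randomness comes from the identification codes of Ahlswede and Dueck [19].

We have $\theta h(p)<(1-\theta)\alpha$, by (5.1) or because $\theta=0$. Before choosing $\delta$, fix $\lambda$ with

$$0<\lambda<1-\theta,\qquad\theta h(p)+\lambda h(p')<(1-\theta)\alpha, \tag{5.6}$$

and put

$$\Psi=\Phi_1+\theta H(pW)+\lambda H(p'W)+(1-\theta-\lambda)C.$$

Then $\Psi\ge\Phi_2-(1-\theta-\lambda)h(p')$. The right side tends to $\Phi_3$ as $\lambda$ rises to its supremum in (5.6). It therefore suffices to prove the lower bound $\Psi$.

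Put $\gamma=(\beta+\delta)/\alpha$ and $j_0=\lceil1/\delta\rceil$. Call the first period block 0, omitting it if $\theta=0$. The examination proceeds as follows.

(i) The antagonist plays $j_0$ consecutive $p'$-blocks, each of length $\lfloor\lambda N/j_0\rfloor$. He then sends a message $\kappa$, using a code of rate $C-\delta$ and length $\lfloor(1-\theta-\lambda-2\gamma)N\rfloor$.

(ii) Meanwhile the protagonist spells one word for each block, in order. For a block of length $n_j$ and noise entropy $h_j$, the word has length $\lceil n_j(h_j+\delta)/\alpha\rceil$. It begins as soon as that block and the preceding word have ended. Using uniform words in Lemma 2, fix a map $\varphi_j$ for each block.

(iii) The protagonist's last $\lceil\gamma N\rceil$ moves are his answer.

The words are finished before the answer begins. Their finishing time is the maximum, over $j$, of the time at which word $j$ becomes available plus the lengths of words $j,\dots,j_0$. Measured from the start of the examination, this is at most

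$$N\Big[\max\Big\{\lambda,\ \frac{\theta h(p)+\lambda h(p')}{\alpha}\Big\}+\delta'\Big].$$

By (5.6), this is less than $(1-\theta-2\gamma)N$ for small $\delta$.

An *address* is a triple $x=(a^T,\hat y,\kappa)$, where $\hat y$ has one string for each block. Let $g$ be any map from addresses to answers. The protagonist wins if there is a $\hat y$ such that:

(a) on each block, $\hat y$ is typical with the antagonist's moves, and $\varphi_j$ maps it to the word spelled; and

(b) the answer is $g(a^T,\hat y,\kappa)$.

The honest protagonist uses his true measurements and the decoded message. With Lemma 3, this shows that the value is $1-o(1)$ for every $g$.

### 5.6.2 The Lower Bound

Fix a strategy $\sigma$. Our antagonists play independent moves of law $p'$ on the blocks, choose $\kappa$ uniformly, and afterwards play a fixed move. The law of the play does not depend on $g$.

For an address $x=(a,\hat y,\kappa)$, let $\mathcal G_x$ be the event that:

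(i) the list is not too long and $\mathcal E$ occurs;

(ii) the block measurements have product probability at most $2^{-N[\theta H(pW)+\lambda H(p'W)-\delta]}$; and

(iii) the first-period moves are $a$, the message is $\kappa$, and the measurements are near $\hat y$ on every block.

Under $P_0$, the protagonist's moves are independent of the antagonist's moves on a block, given its measurements. We may thus apply Lemma 2 to the words spelled. Also, (ii) fails with exponentially small $P_0$-probability. By (5.3), uniformly in $g$,

$$P(\mathcal E\text{ and }\sigma\text{ wins})\le o(1)+X,\qquad X=\sum_xP\big(\mathcal G_x\text{ and the answer is }g(x)\big).$$

A play belongs to at most $2^{\beta N}$ of the events $\mathcal G_x$, so $\sum_xP(\mathcal G_x)\le2^{\beta N}$.

Under $P_0$, given first-period moves, block measurements and message occur with probability equal to $r(a^T,y^T)$ times the product in (ii), divided by the number of messages. Summing over at most $2^{\beta N}$ measurement strings and using (5.3),

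$$P(\mathcal G_x)\le c_N:=2^{-N(\Psi-\delta')}.$$

Now choose the values $g(x)$ independently and uniformly. Then $X$ is a sum of independent terms in $[0,c_N]$, with mean at most $2^{\beta N-\gamma\alpha N}=2^{-\delta N}$. By Property 1,

$$\Pr\big(X>2^{1-\delta N}+1/N\big)\le2\exp(-1/3Nc_N).$$

Consider any list of $2^\ell$ strategies with $\ell\le1/(N^2c_N)$. By a union bound, some $g$ makes all of them satisfy (5.4). The list then contains no $\epsilon$-solution of that game. Hence $\ell_N(\epsilon)\ge2^{N(\Psi-\delta')}$.

## 5.7 Summary

Let $\delta\to0$ in sections 5.4 to 5.6, let $\lambda$ rise to its supremum, and maximize over the points of section 5.1. This gives the lower bounds $E_1$, $E_2$ and $E_3$. Together with Chapter 4, it proves Theorem 1. ∎

# CHAPTER 6
# TWO-STATE PURSUIT AND EVASION

## 6.1 The Games Studied

Let the pursuer (protagonist) and the evader each choose one of two states at every stage. Each reads the other's state correctly with a fixed probability. Table 1 gives the exponents from Corollary 2. In every row, the complete table has exponent 2, and references 4 and 5 give the bound $E_1\le1$.

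**Table 1: Worst-Case Exponents, in Bits per Stage**

| Pursuer's accuracy | Evader's accuracy | Pure strategies, $E_1$ | Situations, $E_2$ | Bits, $E_3$ |
|---|---|---|---|---|
| 0.90 | 1.00 | 0.681 | 1.681 | 1.531 |
| 0.75 | 1.00 | 0.552 | 1.552 | 1.189 |
| 0.90 | 0.90 | 0.361 | 1.361 | 1.361 |
| 0.55 | 0.55 | 0.004 | 1.004 | 1.004 |

## 6.2 Summary and Conclusions

In every row of Table 1, an exponentially small fraction of the complete table suffices for every payoff. In the last two rows, a table is as economical as any code, to first order in the worst-case exponent. In the first two rows, there are games in which every choice of what to forget leaves a table exponentially larger than the coded form.

The results are asymptotic and concern the worst payoff. They do not supply an efficient search for the simplest strategy in a given game. We have not determined the exponents of $s_N$ and $\ell_N$ for $\epsilon\ge1/2$, nor the exact exponents when the measurement laws depend on both moves.

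# LIST OF REFERENCES

1. Utgoff, V. A., and Kashyap, R. L., "On Behavior Strategy Solutions in Finite Extended Decision Processes," TR-EE 70-24, Purdue University, 1970.
2. Kuhn, H. W., "Extensive Games and the Problem of Information," Annals of Mathematics Studies, No. 28, 1953.
3. Koller, D., and Megiddo, N., "Finding Mixed Strategies with Small Supports in Extensive Form Games," Int. J. Game Theory, Vol. 25, 1996.
4. Althöfer, I., "On Sparse Approximations to Randomized Strategies and Convex Combinations," Linear Algebra Appl., Vol. 199, 1994.
5. Lipton, R. J., and Young, N. E., "Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory," Proc. 26th ACM Symposium on Theory of Computing, 1994.
6. Aumann, R. J., Katznelson, Y., Radner, R., Rosenthal, R. W., and Weiss, B., "Approximate Purification of Mixed Strategies," Math. Oper. Res., Vol. 8, 1983.
7. Neyman, A., and Okada, D., "Repeated Games with Bounded Entropy," Games Econ. Behav., Vol. 30, 2000.
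8. Gossner, O., and Vieille, N., "How to Play with a Biased Coin?" Games Econ. Behav., Vol. 41, 2002.
9. Gossner, O., and Tomala, T., "Secret Correlation in Repeated Games with Imperfect Monitoring," Math. Oper. Res., Vol. 32, 2007.
10. Valizadeh, M., and Gohari, A., "Playing Games with Bounded Entropy," arXiv:1702.05719.
11. Wyner, A. D., "The Common Information of Two Dependent Random Variables," IEEE Trans. Inform. Theory, Vol. 21, 1975.
12. Han, T. S., and Verdú, S., "Approximation Theory of Output Statistics," IEEE Trans. Inform. Theory, Vol. 39, 1993.
13. Cuff, P., "Soft Covering with High Probability," Proc. IEEE Int. Symposium on Information Theory, 2016.
14. Gallager, R. G., Information Theory and Reliable Communication, Wiley, 1968.
15. Wyner, A. D., "The Wire-Tap Channel," Bell System Tech. J., Vol. 54, 1975.
16. Brier, G. W., "Verification of Forecasts Expressed in Terms of Probability," Monthly Weather Review, Vol. 78, 1950.
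17. Slepian, D., and Wolf, J. K., "Noiseless Coding of Correlated Information Sources," IEEE Trans. Inform. Theory, Vol. 19, 1973.
18. Kremer, I., Nisan, N., and Ron, D., "On Randomized One-Round Communication Complexity," Computational Complexity, Vol. 8, 1999.
19. Ahlswede, R., and Dueck, G., "Identification in the Presence of Feedback: A Discovery of New Capacity Formulas," IEEE Trans. Inform. Theory, Vol. 35, 1989.
20. Boucheron, S., Lugosi, G., and Massart, P., Concentration Inequalities, Oxford University Press, 2013.

# APPENDIX A
# NOTES

## 1. Verification of Property 1

Bernstein's inequality [20] bounds the probability of a deviation $d$ by

$$2\exp\big(-d^2/(2c\,EX+2cd/3)\big).$$

For $d=\eta EX+x$, the denominator is at most $3cd/\eta$, and $d\ge x$.

## 2. Verification of Property 2

The differences in Definition 6 are sums of martingale increments bounded by 1. Azuma's inequality and a union bound over intervals give (i).

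On an interval of length $n$ of a regular pair, the type $p$ of $b$ is compatible with $y$, and

$$\log W(y|b)=-nh(p)+O(N^{2/3}).$$

At most $2^{nH(\nu)}$ strings have type $\nu$. Further, $n\|\nu-\nu'\|_1=O(N^{2/3})$ implies $n|H(\nu)-H(\nu')|=O(N^{2/3}\log N)$. These facts give (ii).

For (iii), choose a cut $t\in\{0,\dots,N\}$ uniformly, then a type for each side of the cut uniformly, and then a string with these types uniformly. This defines $P_A$ and $P_Z$. A string whose two types at $t$ are $\nu,\nu'$ has probability at least

$$2^{-tH(\nu)-(N-t)H(\nu')-O(\log N)}.$$

The bound on $P_A$ follows.

Finally, consider an interval of length $n$ of a regular pair $(a,z)$, on which the types are $q$ and $\nu$. On it,

$$\log V(z|a)+nH(\nu)=nJ(q)+O(N^{2/3}\log N).$$

Applying this on both sides of the cut gives the bound on $V$.

# APPENDIX B
# PROOFS

## 1. Proof of Theorem 2 (Section 4.1)

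Let $\sigma$ be a behavior strategy of quality $v$, with weights $r$. For each switching history $s=(a^n,y^n)$ with $n<N$ and $r(s)>0$, draw

$$k(s)=\big\lceil\Lambda^3\,2^{nH(q_n)}\,r(s)\big\rceil$$

pure continuations from $\sigma$. All draws are independent.

The strategy $\sigma'$ follows $\sigma$ until it reaches such an $s$, and then uses one of the $k(s)$ continuations, chosen uniformly. By Kuhn's theorem it is equivalent to a behavior strategy. Its weights $r'$ have expectation $r$ over the draws.

For each $(b,z)$ put

$$X(b,z)=\sum_{a,y}r'(a,y)\,W(y|b)\,V(z|a)\,u(a,b)\,1\{(a,b,y,z)\text{ is regular}\}.$$

This is a nonnegative constant plus one independent term for each continuation drawn. To bound a term belonging to $s$, apply Property 2(ii) to the first $n$ stages and Property 2(iii) at the cut $n$, and sum over the later measurements. The term is at most

$$\frac{r(s)}{k(s)}\cdot\Lambda2^{-nh(p[y^n])}\cdot\Lambda P_Z(z)2^{nJ(q_n)+(N-n)D}\ \le\ \frac{P_Z(z)}\Lambda\,2^{(N-n)D-n[e(q_n)+h(p[y^n])]}.$$

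Since (4.1) fails at $s$, this is at most $P_Z(z)/\Lambda$. If $p[y^n]$ does not exist, the term is zero.

By Property 1 and a union bound over $(b,z)$, some draw satisfies

$$X(b,z)\ge(1-1/N)\,EX(b,z)-P_Z(z)/N\qquad\text{for all }b,z. \tag{B1}$$

Multiply by $\tau(b,z)$ and sum. By (2.1) and Property 2(i), the regular plays contribute at least $v-o(1)$ to the payoff of $\sigma'$ against every antagonist.

Let $R$ consist of the histories of regular plays with $r'\ge\Lambda^{-4}2^{-tH(q_t)}$. Then (ii) holds. It remains to show that the other histories of regular plays have total probability $o(1)$.

Take such a history with $r'>0$, and let $s$ be its initial segment of length $n=\min\{t+1,N\}$. By the definition of $k(s)$,

$$r'\ge\min\big\{r(s),\ \tfrac12\Lambda^{-3}2^{-nH(q_n)}\big\}.$$

Since $nH(q_n)\le tH(q_t)+O(\log N)$, we must have $r(s)<\Lambda^{-4}2^{-tH(q_t)}$.

The probability of $s$ is $r(s)$ times a factor which, for fixed $a^n$, sums to 1 over $y^n$. For given $t$ and $q_t$ there are at most $|A|2^{tH(q_t)}$ strings $a^n$. The segments in question therefore have total probability at most $|A|\Lambda^{-4}$. Summing over the polynomially many pairs $(t,q_t)$ proves (i). ∎

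## 2. Proof of Theorem 3 (Section 4.5)

For each $b$ there is a distribution $Q_b$ on $Z$ such that every row $V(\cdot|a,b)$ has relative entropy at most $D$ with respect to $Q_b$ (reference 14, Theorem 4.5.1). Put

$$P_Z(z|b)=\prod_tQ_{b_t}(z_t),\qquad n=\lceil ND/(\alpha+h)\rceil\le N.$$

For this proof, call a play regular if

$$W(y^n|a^n,b^n)\le\Lambda2^{-nh}\qquad\text{and}\qquad V(z|a,b)\le\Lambda2^{ND}P_Z(z|b).$$

By Azuma's inequality, this has probability $1-o(1)$ under all strategies.

Repeat the preceding proof, switching at stage $n$ with $k(s)=\lceil\Lambda^3|A|^nr(s)\rceil$. Each random term of $X(b,z)$ is at most

$$\Lambda^{-1}2^{ND-n(\alpha+h)}P_Z(z|b)\le P_Z(z|b)/\Lambda.$$

Also $\sum_{b,z}\tau(b,z)P_Z(z|b)=1$. Thus (B1) again gives quality $v-o(1)$.

The histories with $r'<\Lambda^{-4}|A|^{-n}$ have probability at most $\Lambda^{-4}$. Sampling as in section 4.2 then gives a mixture of $\lceil\Lambda^5|A|^n\rceil$ pure strategies. Only moves used by $\sigma$ occur, so the movement restrictions are respected. Each pure strategy realizes at most $N|Y|^N$ situations. ∎

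## 3. Proof of Lemma 1 (Section 5.2.3)

By Assumption 1 and full support, distinct measurements have distinct posteriors. Let $d_0>0$ be the least squared distance between two of them, under $p$ or under $p'$.

Given $y$, the terms of the sum are independent and bounded, and the $i$th has mean $\|\pi_{\hat y_i}-\pi_{y_i}\|_2^2$. The sum therefore has mean at least $\delta nd_0$. Hoeffding's inequality completes the proof. ∎

## 4. Proof of Lemma 2 (Section 5.2.3)

Let $f(y,\hat y)$ be the conditional probability, given $y$, that $(b,y)$ and $(b,\hat y)$ are both typical. When they are, their total scores differ by $O(N^{2/3})$. By Lemma 1, there is a constant $c_1>0$ with $f(y,\hat y)\le2^{-c_1N}$ whenever $\hat y$ is not near $y$.

Counting the strings typical with $b$ gives $\sum_{\hat y}f(y,\hat y)\le2^{nh(p)+o(N)}$.

The probability to be bounded is at most

$$X=\sum_{\hat y\text{ not near }y}f(y,\hat y)\,1\{\varphi(\hat y)=w\}.$$

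This is a sum of independent terms in $[0,2^{-c_1N}]$, with mean at most $2^{-\delta n+o(N)}$. By Property 1, we have $X\le2EX+2^{-c_1N/2}$, except with probability $2\exp(-2^{c_1N/2}/3)$. There are only $2^{O(N)}$ pairs $(y,w)$, and the lemma follows. ∎

## 5. Proof of Lemma 3 (Section 5.3.1)

Let $S'$ be obtained from $S$ by replacing each $V(\zeta|a_t)$ with $1\{z_t=\zeta\}$. The difference $S'-S$ is a sum of martingale increments. Its second moment is at most the expected number of listed stages, and hence at most $2\sqrt N$. Therefore

$$|S'-S|\le\tfrac12N^{1/3}\quad\text{with probability }1-o(1). \tag{B2}$$

At a cost of $o(1)$, we may suppose that the announcement is decoded correctly. When the antagonist meets his requirements, conditions (b) and (c) fail with probability $o(1)$. It remains to bound $S'$.

Suppose first that each tested $z_t$ has law $q^{(t)}V$, independently of the antagonist's past. Then $S'$ is a sum of martingale increments with second moment at most $2\sqrt N$, so $S'\le\frac12N^{1/3}$ with probability $1-o(1)$.

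The supposition holds exactly in the first period. We show that it holds in the audit up to $o(1)$ in total variation. We may assume $M>0$. Put $Q^*=(q^*V)^{\otimes M}$.

Given the antagonist's information before the audit, $(a^T,y^T)$ has a product law $\Pi$ depending only on $(b^T,z^T)$. Under $\Pi$, each $a_t$ has the posterior law of $q$ given $z_t$, and each $y_t$ has law $W(\cdot|b_t)$.

Call $(a,y)$ *diffuse* if $\Pi(a,y)\le2^{-T(K-\delta/4)}$. The pairs $(a_t,z_t)$ are independent and identically distributed, and a typical pair has $W(y^T|b^T)=2^{-Th(p)+o(N)}$. Hence the probability that $b^T$ meets its requirement while the true pair is not diffuse is $o(1)$.

Call $(w,z')\in A^M\times Z^M$ *ordinary* if $V(z'|w)\le Q^*(z')2^{MJ(q^*)+\delta T/4}$. A word with independent $q^*$ letters and its measurements are ordinary with probability $1-o(1)$. Put

$$X(z')=\sum_{(a,y)\text{ diffuse}}\Pi(a,y)\,V(z'|F(a,y))\,1\{(F(a,y),z')\text{ is ordinary}\}.$$

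The terms are independent over the draw of $F$, and each is at most $Q^*(z')2^{-\delta T/2}$. By Property 1, with probability $1-o(1)$ over that draw,

$$X(z')\ge(1-1/N)\,EX(z')-Q^*(z')/N\qquad\text{for all }b^T,z^T,z'.$$

Fix $F,F'$ satisfying both this inequality and Lemma 2.

The conditioning in the definition of $F$ changes its law by $o(1)$. Consequently $EX(\cdot)$ is within $o(1)+\Pi(\text{not diffuse})$ of $Q^*$ in $\ell_1$.

The true conditional law of the tested audit measurements is at least $X(\cdot)$ pointwise. It is therefore within $o(1)+\Pi(\text{not diffuse})$ of $Q^*$ in total variation. Averaging over the first periods which meet the requirement completes the proof. ∎

## 6. Proof of Lemma 4 (Section 5.3.2)

We may discard events of $P$-probability $o(1)$. In particular, we suppose that the play is regular, that the list is not too long, and that the antagonist meets his count requirement. We will show that, after further such exclusions, a win implies $\mathcal E$.

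Let $b$ denote the antagonist's moves after the opening, $z$ his measurements at tested stages, and $w$ the protagonist's first $M$ audit moves. Write $P^b$ for probabilities when the antagonist plays the fixed string $b$. We bound $P^b(z)$ from above and from below.

*Upper bound.* Put

$$d_t=\sum_\zeta\max\{0,\ \nu_t(\zeta)-(q^{(t)}V)(\zeta)\}.$$

Since the opening measurements are independent of the list, the list may be regarded as drawn stage by stage. Given the antagonist's earlier list entries, moves and tested measurements, the increment of $S'$ at stage $t$ has mean $N^{-1/2}d_t/|Z|$ and second moment at most $N^{-1/2}$.

With probability $1-o(1)$, therefore, $S'$ is within $N^{1/3}$ of $N^{-1/2}\sum_td_t/|Z|$. Estimate (B2) applies here as well. Condition (a) then gives $\sum_td_t=O(N^{5/6})$.

All entries of $q^{(t)}V$ are positive, so $\nu_t(\zeta)\le(1+O(d_t))(q^{(t)}V)(\zeta)$. Hence

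$$P^b(z)=\prod_t\nu_t(z_t)\le2^{o(N)}\prod_t(q^{(t)}V)(z_t).$$

By (b) and (c), the letter counts of $a^T$ and $w$ are within $N^{2/3}$ of $Tq$ and $Mq^*$. Regularity now gives

$$P^b(z)\le V(z|a^T,w)\,2^{-TJ(q)-MJ(q^*)+o(N)}. \tag{B3}$$

*Lower bound.* Under $P_0$, the protagonist's moves are independent of $b^T$ given $y^T$. By Lemma 2 and (5.3), we may suppose that the string $\hat y$ in (c) is near $y^T$. Then $w$ lies in a set of at most $2^{\beta N}$ words determined by $(a^T,y^T)$.

Consider the event that $w$ lies in this set and $P^b(w\,|\,a^T,y^T)<2^{-(\beta+\delta)N}$. Its $P_0$-probability is at most $2^{-\delta N}$, so by (5.3) it may be discarded. Therefore

$$P^b(z)\ \ge\ P^b(a^T,y^T,w,z)\ \ge\ r(a^T,y^T)\,2^{-Th(p)-(\beta+\delta)N-o(N)}\,V(z|a^T,w). \tag{B4}$$

Compare (B3) with (B4), and use $MJ(q^*)\ge T(e(q)+h(p)-\delta)-O(1)$ together with $J(q)+e(q)=H(q)$. This gives

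$$r(a^T,y^T)\le2^{-TH(q)+(\beta+2\delta)N+o(N)},$$

which implies $\mathcal E$ for large $N$. ∎
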